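\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short convergence proof for arc-search interior-point algorithms
in nonlinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Yang's convergence theorem for three
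arc-search interior-point algorithms: the merit function decreases
geometrically and the algorithms stop after finitely many iterations. Along
the search arc, each complementarity product has two factors that are
trigonometric polynomials of degree one. A bound on the merit function
therefore controls the relative change of every slack and of its multiplier,
and no estimate of the inverse Jacobian is needed. The proof has two lemmas
and uses only one of the four original assumptions. The theorem as printed
needs a correction, because it relies on properties of the update that can
fail, as we show by examples. We prove it for every run that has these
properties, and for all runs once a simple safeguard is added.
\end{abstract}

\section{Introduction}

El-Bakry, Tapia, Tsuchiya and Zhang \cite{ettz96} proved global convergence
of a primal-dual interior-point method for nonlinear programming, with the
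squared KKT residual as merit function. Durazzi and Ruggiero \cite{dr04}
replaced their linear independence hypothesis by a bound on the multipliers.
Arc-search methods move along an ellipse instead of a line \cite{yang13}.
Yamashita, Iida and Yang \cite{yiy22} carried them over to nonlinear
programming, and Yang \cite{yang24} added a warm restart and a cheaper
second-order term. The resulting method has been applied to path planning
\cite{ylw26}. The analyses in \cite{yiy22,yang24} follow the plan of
\cite{ettz96}: bound the iterates, the inverse Jacobian, the search
directions, and finally the step sizes. In \cite{yang24} this takes fourteen
lemmas and four assumptions, (B1)--(B4).

We prove the main result \cite[Theorem 4.1]{yang24} by another route.
(a) The Lipschitz assumption (B4) bounds each product
$z_i(\alpha)s_i(\alpha)$ on the arc, and an elementary inequality passes this
bound to the two factors. This replaces all the matrix estimates, and
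(B1)--(B3) are never used. (b) One Taylor expansion then gives a fixed
interval of angles on which the descent and centrality tests hold. (c) A
telescoping sum shows that the remaining test can force a shorter step only
boundedly often. The descent estimate, and the use of a Taylor expansion for
centrality, come from \cite{ettz96}. The inequality in (a) is a simple
relative of the classical bounds for factors of polynomials \cite{mahler60}.
Its use here, and the count in (c), are new as far as we know.

Taken literally, \cite[Theorem 4.1]{yang24} is false. Its proof takes for
granted that every new iterate satisfies the inequalities (\ref{accept})
below, and the algorithms do not guarantee them. We therefore check these
inequalities, and take a plain arc step when the check fails. On every run
that behaves as \cite{yang24} asserts, this safeguard does nothing, and our
theorem gives both original conclusions for the unmodified algorithms.

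Section~\ref{sec:problem} fixes the notation and Section~\ref{sec:algorithm}
states the algorithms. Section~\ref{sec:convergence} contains the whole
proof. Section~\ref{sec:examples}, which the proof does not use, gives the
counterexamples, and Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}

Vectors are bold, $\bZ$ and $\bS$ are the diagonal matrices formed from $\bz$
and $\bs$, $\be$ is the all-one vector, and $\|\cdot\|$ is the Euclidean
norm. The problem is
\[
\min f(\bx)\quad\text{subject to}\quad \bh(\bx)=\bo,\quad \bg(\bx)\ge\bo,
\]
where $f:\R^n\to\R$, $\bh:\R^n\to\R^m$ and $\bg:\R^n\to\R^p$ are three times
differentiable, $n>m\ge0$ and $p\ge1$. With slacks $\bs$ and multipliers
$\by,\bw,\bz$, put $\bv=(\bx,\by,\bw,\bs,\bz)$ and
$\cL(\bv)=f(\bx)-\by^\T\bh(\bx)-\bw^\T(\bg(\bx)-\bs)-\bz^\T\bs$. The KKT
conditions are $\bk(\bv)=\bo$ and $(\bw,\bs,\bz)\ge\bo$, where
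\[
\bk(\bv)=\big(\nabla_{\bx}\cL(\bv),\ \bh(\bx),\ \bg(\bx)-\bs,\
\bw-\bz,\ \bZ\bs\big).
\]
The merit function, and the part of it that omits complementarity, are
\[
\phi(\bv)=\|\bk(\bv)\|^2,\qquad \psi(\bv)=\phi(\bv)-\|\bZ\bs\|^2\ge0 .
\]

\section{The arc-search interior-point algorithms}\label{sec:algorithm}

We call Algorithms 3.1, 3.2 and 3.3 of \cite{yang24} variants I, II and III.
Fix $\epsilon>0$, $\delta_1\in(0,1)$, $\rho\in(0,\frac12)$, and a point
$\bv^0$ with $\bw^0=\bz^0>\bo$, $\bs^0>\bo$ and $\bg(\bx^0)>\bo$. Put
\[
\Phi=\phi(\bv^0),\qquad \gamma=\frac{\min_i z_i^0s_i^0}{2\Phi}.
\]
At the iterate $\bv^k$, let $\mu_k=(\bz^k)^\T\bs^k/p$ and choose
$\sigma_k\in[0,\frac12]$. This range contains every choice allowed in
\cite{yang24}. The two directions solve
\begin{align}
\bk'(\bv^k)\dot\bv&=\bk(\bv^k)-\sigma_k\mu_k(\bo,\bo,\bo,\bo,\be),
\label{first}\\
\bk'(\bv^k)\ddot\bv&=-\bk''(\bv^k)[\dot\bv,\dot\bv],\label{second}
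\end{align}
except that variant III drops the term containing $\nabla_{\bx}^3\cL$ from
(\ref{second}). The search arc, and the merit function along it, are
\[
\bv^k(\alpha)=\bv^k-\dot\bv\sin\alpha+\ddot\bv(1-\cos\alpha),\qquad
\phi_k(\alpha)=\phi(\bv^k(\alpha)),\qquad 0\le\alpha\le\tfrac\pi2 .
\]
If $\bw^k=\bz^k$, the fourth block rows of (\ref{first}) and (\ref{second})
give $\bw^k(\alpha)=\bz^k(\alpha)$. We need nothing else about $\ddot\bv$.

The angle is subject to four tests:
\begin{itemize}
\item[(T1)] $\bw^k(\alpha)\ge\delta_1\bw^k$,
\item[(T2)] $\bg(\bx^k(\alpha))\ge\delta_1\bs^k$,
\item[(T3)] $\phi_k(\alpha)\le\phi_k(0)+\rho\,\phi_k'(0)\sin\alpha$,
\item[(T4)] $\min_i z_i^k(\alpha)s_i^k(\alpha)\ge\gamma\phi_k(\alpha)$.
\end{itemize}
Here (T4) is in the form used in \cite[Lemma 4.13]{yang24}. That paper also
gives a second version of (T3), which Remark~\ref{rem:delta} covers. The
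\emph{warm restart} of a point keeps $\bx,\bw,\bz$, replaces $\bs$ by
$\bg(\bx)$, and replaces $\by$ by a minimizer of $\|\nabla_{\bx}\cL\|$.

\begin{algorithm}\label{algo}
For $k=0,1,2,\ldots$:
\begin{enumerate}
\item Stop if $\phi(\bv^k)\le\epsilon$.
\item Choose $\sigma_k$ and compute $\dot\bv$ and $\ddot\bv$.
\item Let $\alpha_k$ be the largest angle in $(0,\frac\pi2]$ such that
(T1)--(T4) hold on $[0,\alpha_k]$.
\item Let $\bv^{k+1}$ be $\bv^k(\alpha_k)$ in variant I, and the warm restart
of $\bv^k(\alpha_k)$ in variants II and III.
\item (Safeguard.) Check that
\begin{equation}\label{accept}
\begin{gathered}
\phi(\bv^{k+1})\le(1-\rho\sin\alpha_k)\,\phi(\bv^k),\\
\min_i z_i^{k+1}s_i^{k+1}\ge\gamma\phi(\bv^{k+1}),\qquad
\bg(\bx^{k+1})\ge\bs^{k+1}.
\end{gathered}
\end{equation}
If this fails, or if Step 3 found no angle, recompute $\alpha_k$ without (T2)
and set $\bv^{k+1}=\bv^k(\alpha_k)$.
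\end{enumerate}
\end{algorithm}

\begin{remark}
Step 5 is our only addition. In \cite{yang24}, the first inequality of
(\ref{accept}) is used in the proof of Theorem 4.1, the second is part of the
standing hypothesis that the iterates lie in the set $\Omega(\epsilon)$
recalled below, and the third is used in Lemma 4.10. The first two follow
from the tests in variant I, and the third holds by construction in variants
II and III. The others can fail. Like the original step of \cite{yiy22}, the
replacement step in Step 5 does not require $\bg(\bx^{k+1})>\bo$.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

Let $\Omega(\epsilon)$ be the set of points with
$\epsilon\le\phi(\bv)\le\Phi$ and $\min_iz_is_i\ge\gamma\phi(\bv)$. The
hypotheses of \cite[Theorem 4.1]{yang24} are the following.

\medskip\noindent{\bf Assumptions}
\begin{itemize}
\item[(B1)] $\{\bx^k\}$ is bounded.
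\item[(B2)] The vectors $\nabla h_j(\bx^k)$, together with the
$\nabla g_i(\bx^k)$ for which $s_i^k=0$, have Gram determinant bounded away
from zero.
\item[(B3)] $\nabla^2_{\bx}\cL+\nabla\bg\,\bS^{-1}\bZ\,\nabla\bg^\T$ has a
bounded inverse on $\Omega(\epsilon)$.
\item[(B4)] There is $L>0$ such that, in every iteration,
$\phi_k'(\alpha)-\phi_k'(0)\le L\alpha$ along the arc.
\end{itemize}

We use only (B4). As in \cite[Lemma 4.11]{yang24}, $L$ does not depend on
$k$. Being a statement about the arcs, (B4) presupposes that (\ref{first})
and (\ref{second}) are solvable; Section~\ref{ex:singular} shows that this
cannot be deduced from (B1)--(B3).

For $u(\alpha)=u_0+u_1\sin\alpha+u_2(1-\cos\alpha)$, put
$N(u)=|u_0|+|u_1|+|u_2|$. On $[0,\frac\pi2]$, each of $|u|$, $|u'|$ and
$|u''|$ is at most $N(u)$.

\begin{lemma}\label{lem:product}
There is an absolute constant $\kappa$ such that any two functions $u$ and
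$\tilde u$ of this form satisfy
$N(u)N(\tilde u)\le\kappa\max_{[0,\pi/2]}|u\tilde u|$.
\end{lemma}

\begin{proof}
A line meets a circle at most twice, so a nonzero $u$ has at most two zeros
in $[0,\frac\pi2]$. Hence $\max|u\tilde u|$ is positive on the compact set
$N(u)=N(\tilde u)=1$. By continuity it has a positive minimum $1/\kappa$
there, and the claim follows by scaling.
\end{proof}

Define the constants
\[
M=\kappa\sqrt{\Phi+2L},\qquad C=\frac{M}{\gamma\epsilon},\qquad
D=L+4pM^2,\qquad a=\frac{(1-\delta_1)\gamma\epsilon}{4M+\gamma L}.
\]
Note that $Ca\le(1-\delta_1)/4$ and $La\le\epsilon$. The next lemma collects
all we need to know about one arc.

\begin{lemma}\label{lem:arc}
Assume (B4), and let $\bv^k\in\Omega(\epsilon)$ with $\bw^k=\bz^k>\bo$. Then,
for all $i$ and all $\alpha\in[0,\frac\pi2]$,
\begin{itemize}
\item[(a)] $|z_i^k(\alpha)-z_i^k|\le C\alpha z_i^k$ and
$|s_i^k(\alpha)-s_i^k|\le C\alpha s_i^k$;
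\item[(b)] $\psi(\bv^k(\alpha))\le\psi(\bv^k)+D\alpha$;
\item[(c)] (T1), (T3) and (T4) hold if $\alpha\le a$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $k$, except in $\phi_k$, and write $\phi=\phi(\bv^k)$. By
(\ref{first}) and $p\mu^2\le\|\bZ\bs\|^2\le\phi$,
\begin{equation}\label{slope}
\phi_k'(0)=-2\phi+2\sigma p\mu^2\le-2(1-\sigma)\phi\le-\phi .
\end{equation}
Integrating (B4) gives
\begin{equation}\label{upper}
\phi_k(\alpha)\le\phi+\alpha\phi_k'(0)+\tfrac12L\alpha^2
\le\phi+L\alpha\le\Phi+2L .
\end{equation}
The product $q_i(\alpha)=z_i(\alpha)s_i(\alpha)$ is a component of
$\bk(\bv(\alpha))$, so $q_i^2\le\Phi+2L$ on the whole arc.
Lemma~\ref{lem:product} and the product rule now give
\begin{equation}\label{key}
N(z_i(\cdot))\,N(s_i(\cdot))\le M,\qquad
|q_i|\le M,\qquad |q_i'|\le2M,\qquad |q_i''|\le4M .
\end{equation}

(a) Since $z_is_i\ge\gamma\epsilon$, we have $N(s_i(\cdot))\ge s_i>0$ and
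\[
|z_i(\alpha)-z_i|\le\alpha N(z_i(\cdot))\le\alpha M/s_i\le C\alpha z_i .
\]
The same argument applies to $s_i$.

(b) By (\ref{key}), $\sum_iq_i(\alpha)^2\ge\sum_iq_i(0)^2-4pM^2\alpha$.
Subtract this from $\phi_k(\alpha)\le\phi+L\alpha$.

(c) From $\gamma\epsilon\le q_i(0)\le M$ we get $C\ge1$, so $a\le\frac14$.
Let $\alpha\le a$. Test (T1) follows from (a). Since
$L\alpha\le\epsilon\le-\phi_k'(0)$, (\ref{upper}) gives
$\phi_k(\alpha)\le\phi+\frac12\alpha\phi_k'(0)$, which implies (T3). For
(T4), the last block row of (\ref{first}) says
$q_i'(0)=\sigma\mu-q_i(0)$. Both $q_i(0)$ and $\mu$ are at least
$\gamma\phi$. Thus Taylor's formula and (\ref{slope})--(\ref{key}) yield
\begin{align*}
q_i(\alpha)&\ge(1-\alpha)q_i(0)+\alpha\sigma\mu-2M\alpha^2
\ge\big(1-(1-\sigma)\alpha\big)\gamma\phi-2M\alpha^2,\\
\gamma\phi_k(\alpha)&\le\big(1-2(1-\sigma)\alpha\big)\gamma\phi
+\tfrac12\gamma L\alpha^2 .
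\end{align*}
As $(1-\sigma)\phi\ge\epsilon/2$, it follows that
$q_i(\alpha)-\gamma\phi_k(\alpha)\ge
\frac\alpha2\big(\gamma\epsilon-(4M+\gamma L)\alpha\big)\ge0$.
\end{proof}

\begin{theorem}\label{main}
Assume (B4). For each of the three variants of Algorithm~\ref{algo},
\begin{itemize}
\item[(i)] there is $\theta<1$ such that
$\phi(\bv^{k+1})\le\theta\,\phi(\bv^k)$ in every iteration;
\item[(ii)] the algorithm stops after finitely many iterations, at a point
with $\phi(\bv)\le\epsilon$ and $(\bw,\bs,\bz)\ge\bo$.
\end{itemize}
In particular, (i) and (ii) hold for every run of the algorithms of
\cite{yang24} whose steps exist and satisfy (\ref{accept}).
\end{theorem}

\begin{proof}
Suppose $\bv^k$ is as in Lemma~\ref{lem:arc}. By part (c), the replacement
step in Step 5 exists and has $\alpha_k\ge a$. It satisfies the first two
inequalities of (\ref{accept}), by (T3), (\ref{slope}) and (T4). So these two
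hold whichever step is taken, and $\bw^{k+1}=\bz^{k+1}>\bo$ by (T1). By
induction, Lemma~\ref{lem:arc} applies until the algorithm stops, and every
iterate has $(\bw,\bs,\bz)\ge\bo$.

Each iteration lowers $\phi$ by at least
$\rho\epsilon\sin\alpha_k\ge\rho\epsilon\alpha_k/2$. Hence
\[
\sum_k\alpha_k\le A:=\frac{2\Phi}{\rho\epsilon},
\]
and at most $A/a$ iterations have $\alpha_k\ge a$. Moreover,
Lemma~\ref{lem:arc}(a) gives $z_i^k\le z_i^0\exp(CA)$, so before termination
\[
s_i^k\ge\gamma\epsilon/z_i^k\ge
\underline{s}:=\gamma\epsilon\exp(-CA)/\max_jz_j^0 .
\]

Call an iteration \emph{short} if $\alpha_k<a$. Its step comes from Steps 3
and 4, and by Lemma~\ref{lem:arc}(c) it was stopped by (T2). Thus
$g_i(\bx^{k+1})=\delta_1s_i^k$ for some $i$, and Lemma~\ref{lem:arc}(a) gives
\begin{equation}\label{gap}
s_i^k(\alpha_k)-g_i(\bx^{k+1})\ge(1-Ca-\delta_1)s_i^k\ge
d:=\tfrac34(1-\delta_1)\underline{s} .
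\end{equation}
In variant I this contradicts the last inequality of (\ref{accept}), so no
iteration is short. In variants II and III, a warm restart removes the term
$\|\bg(\bx)-\bs\|^2$ from $\psi$ and increases no other term of $\psi$. By
Lemma~\ref{lem:arc}(b) and (\ref{gap}), in all variants,
\begin{equation}\label{telescope}
\psi(\bv^{k+1})\le\psi(\bv^k)+D\alpha_k-
\begin{cases}d^2&\text{if iteration $k$ is short},\\
0&\text{otherwise}.\end{cases}
\end{equation}
Since $\psi\ge0$ and $\psi(\bv^0)\le\Phi$, summation shows that at most
$(\Phi+DA)/d^2$ iterations are short. The algorithm therefore stops within
$A/a+(\Phi+DA)/d^2$ iterations, which proves (ii). It follows that
$\alpha^*=\min_k\alpha_k>0$, and (i) holds with $\theta=1-\rho\sin\alpha^*$.
\end{proof}

\begin{remark}
In variant I one can take $\theta=1-\rho\sin a$. In variants II and III this
factor holds in all but at most $(\Phi+DA)/d^2$ iterations, while $\theta$
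itself may depend on the run. So does the rate in \cite{yang24}, which is
built from extreme values of the iterates and directions. Our bound on the
number of iterations depends only on $L$, $p$, $\Phi$, $\bs^0$, $\bz^0$ and
the parameters.
\end{remark}

\begin{remark}\label{rem:delta}
The proof of Theorem 4.1 in \cite{yang24} uses (T3), but the pseudocode there
uses a fixed decrement $\delta_2>0$. After the positivity tests, it finds an
angle $\check\alpha_k$ with
$\phi_k(\check\alpha_k)\le\phi_k(0)-\delta_2$, and then takes the largest
$\alpha_k\le\check\alpha_k$ that passes (T4). Theorem~\ref{main} also holds
with this rule in Step 3. Indeed, by Lemma~\ref{lem:arc}(c), a short
iteration has $\alpha_k=\check\alpha_k$. The proof of Lemma~\ref{lem:arc}(b)
then gives (\ref{telescope}) with $\delta_2$ in place of $d^2$, and the same
count applies.
\end{remark}

\section{Why the statement needs a correction}\label{sec:examples}

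In this section the algorithms are run without Step 5. The first two examples
use the convex problem
\[
\min\ \tfrac12(x+c)^2\quad\text{subject to}\quad x\ge0,
\]
with $\bv=(x,w,s,z)$. Here (B2) is trivial, and (B3) holds because its matrix
is $1+z/s>1$. Every bounded run that keeps $s$ and $z$ positive and away from
zero satisfies (B1) and (B4), because the directions are then bounded and
$\phi$ is a polynomial. For $w=z$, the solution of (\ref{first}) is
\begin{equation}\label{explicit}
\dot x=x-\xi,\quad \dot s=s-\xi,\quad \dot w=\dot z=z-c-\xi,\qquad
\xi=\frac{s((1+\sigma)z-c)}{z+s}.
\end{equation}

\subsection{The warm restart can increase the merit function}

Take $c=-1$, $\sigma_0=0$ and $\bv^0=(1+R,R,1,R)$ with $R\ge4/\delta_1^2$.
Then $\Phi=2R^2$, $\gamma=1/(4R)$, $\dot\bv=(R,R,0,R)$ and $\ddot\bv=\bo$.
With $t=1-\sin\alpha$,
\[
\bv^0(\alpha)=(1+tR,\ tR,\ 1,\ tR),\qquad \phi_0(\alpha)=2t^2R^2 .
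\]
Tests (T2)--(T4) hold on the whole arc, and (T1) stops the step at
$t=\delta_1$. The restart sets $s^1=1+\delta_1R$. Hence $z^1s^1>4R$ and
$\phi(\bv^1)=(z^1s^1)^2>8\Phi$. Also $z^1s^1<\gamma\phi(\bv^1)$, so Step 3
finds no further angle. This run satisfies (B1)--(B4), yet conclusion (i)
fails for variants II and III.

\subsection{Variant I can stall}

The mechanism resembles that of W\"achter and Biegler \cite{wb00}. Take $c=2$
and $\bv^*=(0,1,1,1)$. At this point $\phi=3$, and (\ref{explicit}) gives
$\dot x=(1-\sigma)/2\ge\frac14$. By continuity there are $r,B>0$ and
$b\in(0,\frac\pi2)$ such that, for all $\sigma\in[0,\frac12]$ and all $\bv$
within distance $r$ of $\bv^*$,
\[
\phi(\bv)>2,\qquad s,z\ge\tfrac12,\qquad \|\dot\bv\|+\|\ddot\bv\|\le B,\qquad
x(\alpha)\le x-\tfrac{\alpha}{10}\ \text{ on }[0,b].
\]
Start from $(x^0,1,1,1)$ with $0<x^0<\min\{b/10,\ r/(1+10B)\}$. Test (T2)
keeps $x$ positive throughout each step. By induction, $\alpha_k<b$ and
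$\alpha_k\le10(x^k-x^{k+1})$, so that
\[
\|\bv^{k+1}-\bv^*\|\le x^0+B\sum_{j\le k}\alpha_j\le(1+10B)x^0<r .
\]
Thus (B1)--(B4) hold and $\phi$ stays above $2$. Conclusion (ii) fails for
every $\epsilon\le2$ and every $\delta_1$.

\subsection{(B1)--(B3) do not provide the arc}\label{ex:singular}

Take $f=x_1x_2+x_2+x_2^3/3$, $h=x_1$ and $g\equiv1$. Start from $\bx^0=\bo$,
$y^0=0$ and $w^0=s^0=z^0=1$, with $\epsilon<\Phi=2$. Since
\[
\phi(\bv)\ge x_1^2+(x_1+1+x_2^2)^2\ge\tfrac12(1+x_2^2)^2,
\]
$\bx$ is bounded on $\Omega(\epsilon)$. The gradient of $h$ is $(1,0)$, and
the matrix in (B3) is
$\left[\begin{smallmatrix}0&1\\1&2x_2\end{smallmatrix}\right]$, with
determinant $-1$. So (B1)--(B3) hold. At $\bv^0$, however, (\ref{first})
demands both $\dot x_1=1$ and $\dot x_1=0$. The Jacobian is singular,
contrary to \cite[Lemma 4.7]{yang24}.

\section{Conclusions}\label{sec:conclusions}

The convergence of the three arc-search algorithms follows from the Lipschitz
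assumption (B4) and the trigonometric form of the arc, provided the update
satisfies (\ref{accept}) or is safeguarded. The examples show that some such
proviso is unavoidable. The proof assumes no bound on the iterates and no
constraint qualification, and it never estimates an inverse matrix. It
applies unchanged to any second-order term with $\ddot\bw=\ddot\bz$,
including the line search $\ddot\bv=\bo$.

\end{document}
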